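\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{subsection}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Equilibrium cutoffs in logit admissions markets\\ with several independent scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kapur (2021) solved the nonatomic admissions market in which students have multinomial logit preferences and all schools use one score. This article extends that solution to markets in which each of $n$ schools uses one of several scores. For any joint distribution of the scores, an explicit procedure gives the equilibrium enrollments and the order of the cutoffs among schools that share a score. When the scores are independent, the equilibrium is unique and solves a convex program. With two independent scores, it has a closed form in the roots of one real-rooted polynomial of degree at most $n$. With any number of independent scores, cutoffs that clear the market to within $\varepsilon$ can be found in $n$ times a polylogarithmic number of real operations, where the logarithms involve $n$, $1/\varepsilon$, and the spread of the preferability parameters. The structural results also allow an arbitrary positive choice rule among schools that share a score. Finally, I show that the single-score ordering can fail between any two distinct scores, and that with three independent scores even a three-school market can be unsolvable by radicals.
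\end{abstract}

\pagebreak
\tableofcontents
\pagebreak

\section{Introduction}
In a nonatomic admissions market, each school posts a cutoff, and each member of a continuum of students attends her favorite school among those whose cutoffs she meets. Azevedo and Leshno (2016) showed that stable matchings correspond to the cutoff vectors at which supply meets demand. Finding these vectors means solving a nonlinear system in which the demand for each of the $n$ schools is a sum over as many as $2^n$ consideration sets. For which markets can the solution be written down?

Kapur (2021, Theorem 8) gave one answer. Suppose that all schools use the same score, and that students choose by the multinomial logit rule with preferability parameters $\gamma_c$. If school $c$ has capacity $q_c$, then the equilibrium is unique, its cutoffs are sorted by the competitiveness ratios $\gamma_c/q_c$, and they are obtained from a triangular linear system. The argument uses the fact that a single score produces only $n+1$ consideration sets, which makes demand piecewise linear. A second score destroys this property. Kapur names multiple scoring rules and mixed logit preferences as open extensions.

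One branch of the related literature studies the \emph{structure} of markets with several scores. Allman, Ashlagi, and Nikzad (2023) are closest to the present model. They consider logit and nested logit markets with common, independent, and hybrid lotteries, and compare the ranks that students obtain. Castera, Loiseau, and Pradelski (2025) derive comparative statics in the correlation between scores. Explicit solutions are scarce. Azevedo and Leshno solve an example with two schools and independent scores, and Leshno and Lo (2021) find closed-form cutoffs in a logit economy for a different mechanism, top trading cycles. I know of no earlier formula for the stable cutoffs of a logit market with two independent scores and arbitrarily many unequal schools.

A second branch studies \emph{computation}. When demand $D$ comes from preference lists, raising one percentile cutoff by $h$ displaces at most $h$ students, and only these students can move to other schools. The t\^atonnement map $p\mapsto p+D(p)-q$, clipped to the unit cube, is therefore nonexpansive in the $\ell_1$ norm. Chen and Daskalakis (2026) recently showed how to approximate a fixed point of any such map with a number of evaluations and linear programs polynomial in $n$ and $\log(1/\varepsilon)$; see also arXiv:2612.20066. Their algorithm covers far more markets than this article does. It requires an oracle for demand, and it gives neither a formula nor a running time close to that of sorting.

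This article extends Kapur's theorem to markets in which the schools are divided into sectors, each with its own score. The order of the cutoffs within each sector turns out not to depend on how the scores are correlated (Theorem~\ref{thm:order}). If the scores are independent, the equilibrium is unique and solves a convex program (Theorem~\ref{thm:convex}). There are two main results. With two independent scores, every cutoff has a closed form, which is the single-score formula corrected by products over the roots of one explicit polynomial (Theorem~\ref{thm:two}). With any number of independent scores, including a separate lottery at every school, a logit market can be cleared to within $\varepsilon$ in $n\log^{O(1)}(n\kappa/\varepsilon)$ real operations, where $\kappa$ measures the spread of the preferability parameters (Theorem~\ref{thm:fast}).

The underlying idea is to weight each student by the reciprocal of the total preferability of her consideration set. Under these weights the sectors stop interacting, and each runs a version of the eating procedure of Bogomolnaia and Moulin (2001), whose connection with a single lottery is due to Che and Kojima (2010). With independent scores, undoing the weights is a scaling problem of the kind studied by Sinkhorn (1967). For two scores, the matrix to be scaled is a Cauchy matrix, and I show that its scaling is a Wiener--Hopf factorization.

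\subsection{Organization}
The body of the article has two sections. The first (\S\ref{sec:general}) defines the market and proves what is true for every joint distribution of scores. The second (\S\ref{sec:indep}) treats independent scores. It gives the convex program, the closed form, and the algorithm; extends the first two to scores that are correlated through common grade bands; and examines the algebraic limits of closed-form solutions. It ends with a numerical example.

\section{Admissions markets with several scores}\label{sec:general}
In this section I describe the model and show that the enrollments, and the order of the cutoffs in each sector, can be found without knowing how the scores are related.

\subsection{Model description}
\begin{definition}
A \emph{sectored market} has $n$ schools, partitioned into nonempty sectors $C_1,\dots,C_k$, and a unit mass of students. It is specified by the following data.
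\begin{enumerate}
\item Capacities $q_c\in(0,\infty)$, with total $Q=\sum_c q_c$.
\item A distribution of score vectors $\theta=(\theta_1,\dots,\theta_k)$ in which each $\theta_t$ is uniform on $[0,1]$.
\item For each sector $t$ and each $c\in B\subseteq C_t$, a weight $g_c(B)>0$. Put $g_c(B)=0$ for $c\notin B$, and $G(B)=\sum_{c\in B}g_c(B)$.
\end{enumerate}
\end{definition}

Given cutoffs $p\in[0,1]^n$, a student's consideration set in sector $t$, its weight, and her total weight are
\[
A_t=\{c\in C_t:\theta_t\ge p_c\},\qquad X_t=G(A_t),\qquad W=\sum_t X_t .
\]
She is unassigned if $W=0$. Otherwise she attends $c\in C_t$ with probability $g_c(A_t)/W$. Writing $\E[Y;E]$ for the expectation of $Y$ restricted to the event $E$, the demand is
\[
D_c(p)=\E\bigl[g_c(A_t)/W;\ W>0\bigr].
\]

The market is \emph{logit} if $g_c(B)=\gamma_c$ whenever $c\in B$. Kapur's market is the logit market with $k=1$.\footnote{An infinite capacity can be replaced by $2$ without changing the equilibria.} The general weights cover more. Taking $g_c(B)=\gamma_c(\sum_{c'\in B}\gamma_{c'})^{\mu_t-1}$ gives the nested logit model with sectors as nests. One may also take $g_c(B)$ to be the probability of choosing $c$ from $B$ under any rule with positive choice probabilities. In particular, the case $k=1$ includes mixed logit preferences. The substantive restriction is that the choice \emph{between} sectors is proportional to the weights $X_t$.

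\begin{definition}
A cutoff vector $p$ is an \emph{equilibrium} if $D_c(p)\le q_c$ for every school, with equality whenever $p_c>0$.
\end{definition}

Two standard facts will be used. First, an equilibrium exists. Demand is continuous, because moving from $p$ to $p'$ changes the consideration sets with probability at most $\|p-p'\|_1$. By Brouwer's theorem, the map $p\mapsto p+D(p)-q$, clipped to $[0,1]^n$, has a fixed point. No coordinate of this point equals $1$, since that would give $D_c=0<q_c$, and so it is an equilibrium. Second, every equilibrium satisfies
\begin{equation}\label{eq:total}
\sum_c D_c=\min\{1,Q\},
\end{equation}
because either some cutoff is zero and every student is assigned, or every school is full.

\subsection{The sector clock}
The following procedure uses the weights and capacities, but not the distribution of scores.

\begin{algorithm}\label{alg:clock}
The \emph{sector clock} starts at time $0$ with every school empty and open.
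\begin{enumerate}
\item While the set of open schools in a sector is $B$, each $c\in B$ fills at rate $g_c(B)$. A school closes when it has filled $q_c$ seats. Let $\sigma_c$ be its closing time.
\item Let $T$ be the first time at which all the sectors together have filled $\min\{1,Q\}$ seats. Return $\tau_c=\min\{\sigma_c,T\}$ and the number $D_c^*$ of seats that $c$ has filled by time $T$.
\end{enumerate}
\end{algorithm}

Let $\tau_{t1}<\dots<\tau_{tm_t}$ be the distinct values of $\tau_c$ in sector $t$, and put $\tau_{t0}=0$. For $1\le a\le m_t$, call the interval $[\tau_{t,a-1},\tau_{ta})$ the $a$th \emph{phase} of the sector. Its open set, weight, length, and \emph{intake} are
\[
B_{ta}=\{c\in C_t:\tau_c\ge\tau_{ta}\},\quad
\Gamma_{ta}=G(B_{ta}),\quad
r_{ta}=\tau_{ta}-\tau_{t,a-1},\quad
d_{ta}=\Gamma_{ta}r_{ta}.
\]
The index $0$ stands for rejection by the whole sector: $B_{t0}=\varnothing$ and $\Gamma_{t0}=0$. Define
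\begin{equation}\label{eq:uT}
u=1-\sum_{t}\sum_{a\ge1}d_{ta},\qquad T_t=\sum_{a\ge1}r_{ta}.
\end{equation}
Then $u=\max\{0,1-Q\}$ and $T=\max_tT_t$.

There are at most $n$ phases in all, and they can be found with $O(n^2)$ operations and evaluations of weights. In a logit market, $\sigma_c=q_c/\gamma_c$ and $D_c^*=\min\{q_c,\gamma_cT\}$, so sorting and partial sums reduce the work to $O(n\log n)$.

Suppose that for each $t$ we have a probability vector $x_t=(x_{t0},\dots,x_{tm_t})$. Define cutoffs by
\begin{equation}\label{eq:px}
p_c(x)=1-\sum_{a:\,c\in B_{ta}}x_{ta},\qquad c\in C_t .
\end{equation}
Since $B_{t1}\supset B_{t2}\supset\cdots$, these cutoffs give $A_t=B_{ta}$ with probability $x_{ta}$. Thus the $x_{ta}$ are the gaps between consecutive cutoffs in the sector.

\subsection{Enrollments and the order of the cutoffs}
\begin{theorem}\label{thm:order}
In a sectored market with any joint distribution of scores, every equilibrium has the form $p=p(x)$ and satisfies
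\begin{equation}\label{eq:intake}
\E\bigl[X_t/W;\ A_t=B_{ta}\bigr]=d_{ta}\qquad\text{for all $t$ and all $a\ge1$.}
\end{equation}
Moreover, $D(p)=D^*$, and two schools in the same sector have $p_c>p_{c'}$ if and only if $\tau_c<\tau_{c'}$.
\end{theorem}

\begin{proof}
Fix an equilibrium $p$. Define a finite measure on students by
\[
\nu(E)=\E\bigl[1/W;\ E\cap\{W>0\}\bigr],
\]
and let $\lambda$ be its total mass. For $c\in C_t$, put $\hat\tau_c=\nu(\theta_t\ge p_c)$, and let $O_t(s)=\{c\in C_t:\hat\tau_c>s\}$. I prove two statements.
\begin{enumerate}
\item \emph{For each nonempty $B\subseteq C_t$, $\nu(A_t=B)$ is the length of $\{s\in[0,\lambda):O_t(s)=B\}$.}

List the sector as $c_1,c_2,\dots$ in weakly decreasing order of cutoff. The admission events increase along this list, and so do the numbers $\hat\tau_{c_i}$. Both quantities vanish unless $B$ is a final segment $\{c_i,c_{i+1},\dots\}$. In that case both equal $\hat\tau_{c_i}-\hat\tau_{c_{i-1}}$, where $\hat\tau_{c_0}=0$.

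\item \emph{$\hat\tau_c=\tau_c$ for every school.}

By the first statement,
\[
D_c=\sum_{B\subseteq C_t}g_c(B)\,\nu(A_t=B)=\int_0^{\hat\tau_c}g_c\bigl(O_t(s)\bigr)\,ds .
\]
Regard $O_t(s)$ as the open set of a filling process on $[0,\lambda)$ with the rates of Algorithm~\ref{alg:clock}. A school that closes before $\lambda$ has $p_c>0$, so it is full. A full school cannot remain open, because its rate is positive and $D_c\le q_c$. Induction over the closing times shows that this process agrees with the sector clock until time $\lambda$. That is, $\hat\tau_c=\min\{\sigma_c,\lambda\}$.

By \eqref{eq:total}, the clock has filled $\min\{1,Q\}$ seats at time $\lambda$. If $Q\le1$, all schools are then full, so $\hat\tau_c=\sigma_c=\tau_c$. If $Q>1$, then $\lambda=T$, because the number of filled seats increases strictly until it reaches $Q$.
\end{enumerate}
It follows that $D(p)=D^*$, that $\nu(A_t=B_{ta})=r_{ta}$ for $a\ge1$, and that every other nonempty set has $\nu(A_t=B)=0$. On the event $A_t\neq\varnothing$, the density $1/W$ is positive. Hence $A_t$ is almost surely one of $B_{t0},\dots,B_{tm_t}$, and its distribution $x_t$ has $x_{ta}>0$ for $a\ge1$. Since $p_c=1-\Pr(c\in A_t)$, we obtain $p=p(x)$ and the stated order. Multiplying $\nu(A_t=B_{ta})=r_{ta}$ by $\Gamma_{ta}$ gives \eqref{eq:intake}.
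\end{proof}

When $k=1$, we have $W=X_1$, and \eqref{eq:intake} says that $x_{1a}=d_{1a}$. In the logit case this is Kapur's solution,
\[
p_c=1-\sum_{c'}\gamma_{c'}\min\{\tau_c,\tau_{c'}\}.
\]

For larger $k$, the competitiveness ratios of a logit market still sort the cutoffs within each sector. They need not sort the cutoffs across any two sectors whose scores differ with positive probability. To see this, choose $z\in(0,1)$ at which the events $\theta_t\ge z$ and $\theta_{t'}\ge z$ differ with positive probability. The marginals are equal, so each event occurs without the other with the same probability $\pi>0$. Give a school $c\in C_t$ the weight $1$, a school $c'\in C_{t'}$ the weight $2$, and both the cutoff $z$. Give all other schools the weight $1$ and the cutoff $1$. Then
\[
D_c/\gamma_c-D_{c'}/\gamma_{c'}=\pi/2>0 .
\]
The left side stays positive if we raise $p_c$ slightly and lower slightly the cutoffs that equal $1$. Setting $q=D(p)$ now produces an equilibrium in which $c$ has a lower competitiveness ratio than $c'$ and a higher cutoff.

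\section{Markets with independent scores}\label{sec:indep}
Except in \S\ref{sec:bands}, this section assumes that $\theta_1,\dots,\theta_k$ are independent. Then \eqref{eq:intake} becomes
\begin{equation}\label{eq:star}
x_{ta}\;\E\left[\frac{\Gamma_{ta}}{\Gamma_{ta}+\sum_{t'\ne t}X_{t'}}\right]=d_{ta}
\qquad\text{for all $t$ and all $a\ge1$.}\tag{$*$}
\end{equation}
Here $X_t=\Gamma_{t\alpha_t}$, where the indices $\alpha_t$ are drawn independently from the distributions $x_t$. For a profile $\alpha=(\alpha_1,\dots,\alpha_k)$, write $W(\alpha)=\sum_t\Gamma_{t\alpha_t}$. Summing \eqref{eq:star} over all phases gives $\Pr(W>0)=1-u$, so every solution has $\prod_tx_{t0}=u$.

\subsection{A convex program}
Kapur observed that excess demand is not a gradient even with one score. A potential does exist after a change of variables. It is the usual convex potential for scaling problems (see Idel 2016), applied to the array $1/W(\alpha)$.

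There are two cases. If $u>0$, let $I=\{(t,a):a\ge1\}$ and fix $y_{t0}=(\log u)/k$. If $u=0$, put $r_{t0}=T-T_t$, let $I=\{(t,a):r_{ta}>0\}$, and fix $y_{t0}=-\infty$ whenever $r_{t0}=0$. In either case, define a convex function of $y\in\mathbb{R}^I$ by
\begin{equation}\label{eq:Phi}
\Phi(y)=\sum_{\alpha\ne0}\frac{\exp\bigl(\sum_ty_{t\alpha_t}\bigr)}{W(\alpha)}-\sum_{(t,a)\in I}r_{ta}y_{ta}.
\end{equation}

\begin{theorem}\label{thm:convex}
A sectored market with independent scores has a unique equilibrium. It is $p(x)$, where $x$ is the unique solution of \eqref{eq:star} in probability vectors. The function $\Phi$ attains its minimum, and every minimizer $y$ satisfies
\begin{equation}\label{eq:softmax}
x_{ta}=\frac{\exp y_{ta}}{\sum_{b=0}^{m_t}\exp y_{tb}} .
\end{equation}
\end{theorem}

\begin{proof}
An equilibrium exists, and by Theorem~\ref{thm:order} every equilibrium comes from a solution of \eqref{eq:star}. It therefore suffices to prove the following statements.
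\begin{enumerate}
\item \emph{Every solution $x$ of \eqref{eq:star} has the form \eqref{eq:softmax} for some minimizer $y$.}

Give each profile $\alpha\ne0$ the mass $\nu(\alpha)=\prod_tx_{t\alpha_t}/W(\alpha)$. By \eqref{eq:star}, $\nu(\alpha_t=a)=r_{ta}$ and $x_{ta}>0$ for $a\ge1$.

If $u>0$, then every $x_{t0}$ is positive. Take $y_{ta}=\log(x_{ta}/x_{t0})+(\log u)/k$.

If $u=0$, then some $x_{t0}$ vanishes. Let $\lambda$ be the total mass of $\nu$. The numbers $\nu(\alpha_t=0)=\lambda-T_t$ are nonnegative and one of them is zero, so $\lambda=T$ and $\nu(\alpha_t=0)=r_{t0}$. As $W>0$ almost surely, $x_{t0}$ is positive exactly when $r_{t0}$ is. Take $y_{ta}=\log x_{ta}$.

In both cases $y$ satisfies \eqref{eq:softmax} and $\exp(\sum_ty_{t\alpha_t})=\prod_tx_{t\alpha_t}$. Thus $\partial\Phi/\partial y_{ta}=\nu(\alpha_t=a)-r_{ta}=0$ on $I$, and $y$ is a minimizer.

\item \emph{All minimizers give the same value in \eqref{eq:softmax}.}

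Let $h$ be the difference of two minimizers, extended by zero outside $I$. Since the exponential is strictly convex, $\sum_th_{t\alpha_t}=0$ for every profile whose term in \eqref{eq:Phi} is nonzero. If $u>0$, the profiles with one nonzero entry show that $h=0$. If $u=0$, the profiles with nonzero terms form the product set $\prod_t\{a:r_{ta}>0\}$. Varying one entry shows that $h_{ta}$ is constant over the indices $a$ with $r_{ta}>0$, and this constant cancels in \eqref{eq:softmax}.\qedhere
\end{enumerate}
\end{proof}

\subsection{A closed form for two scores}
Let $k=2$. Using the output of the sector clock, form
\begin{equation}\label{eq:P}
P(z)=\prod_{a=1}^{m_1}(z-\Gamma_{1a})\prod_{b=1}^{m_2}(z+\Gamma_{2b})
\left[u+\sum_{a=1}^{m_1}\frac{d_{1a}\,z}{z-\Gamma_{1a}}+\sum_{b=1}^{m_2}\frac{d_{2b}\,z}{z+\Gamma_{2b}}\right].
\end{equation}
The bracket tends to $1$ as $z\to\infty$, so $P$ is a monic polynomial of degree $m_1+m_2\le n$.

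\begin{theorem}\label{thm:two}
Consider a sectored market with two independent scores. All roots of $P$ are real. Counting multiplicity, let $\xi_1,\dots,\xi_{m_1}$ be the $m_1$ largest roots and $-\zeta_1,\dots,-\zeta_{m_2}$ the others. Then all $\xi_a$ and $\zeta_b$ are nonnegative, and the equilibrium is $p(x)$, where for $a,b\ge1$
\begin{equation}\label{eq:closed}
x_{1a}=d_{1a}\prod_{j=1}^{m_2}\frac{\Gamma_{1a}+\Gamma_{2j}}{\Gamma_{1a}+\zeta_j},
\qquad
x_{2b}=d_{2b}\prod_{i=1}^{m_1}\frac{\Gamma_{2b}+\Gamma_{1i}}{\Gamma_{2b}+\xi_i}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ solve \eqref{eq:star}. Define monic polynomials of degrees $m_1$ and $m_2$ by
\begin{equation}\label{eq:factors}
P_1(z)=\E\left[\frac{z}{z-X_1}\right]\prod_{a=1}^{m_1}(z-\Gamma_{1a}),\qquad
P_2(z)=\E\left[\frac{z}{z+X_2}\right]\prod_{b=1}^{m_2}(z+\Gamma_{2b}).
\end{equation}
\begin{enumerate}
\item \emph{$P=P_1P_2$.}

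When $W=X_1+X_2>0$, clearing denominators verifies the identity
\[
\frac{z}{z-X_1}\cdot\frac{z}{z+X_2}=\frac{X_1}{W}\cdot\frac{z}{z-X_1}+\frac{X_2}{W}\cdot\frac{z}{z+X_2}.
\]
When $W=0$, which has probability $u$, the left side is $1$. Take expectations. The left side factors by independence, and \eqref{eq:star} evaluates the right side:
\[
\E\left[\frac{z}{z-X_1}\right]\E\left[\frac{z}{z+X_2}\right]
=u+\sum_a\frac{d_{1a}\,z}{z-\Gamma_{1a}}+\sum_b\frac{d_{2b}\,z}{z+\Gamma_{2b}}.
\]

\item \emph{The roots of $P_1$ lie in $[0,\infty)$, and those of $P_2$ lie in $(-\infty,0]$.}

If $z$ is not real, then $\E[1/(z-X_1)]$ has nonzero imaginary part. If $z<0$, it is negative. In both cases $z$ and the factors $z-\Gamma_{1a}$ are nonzero, so $P_1(z)\ne0$. The argument for $P_2$ is symmetric.
\end{enumerate}
These statements force $P_1(z)=\prod_i(z-\xi_i)$ and $P_2(z)=\prod_j(z+\zeta_j)$. Evaluating \eqref{eq:factors} at $z=\Gamma_{1a}$ and at $z=-\Gamma_{2b}$ gives
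\[
\E\left[\frac{\Gamma_{1a}}{\Gamma_{1a}+X_2}\right]=\prod_j\frac{\Gamma_{1a}+\zeta_j}{\Gamma_{1a}+\Gamma_{2j}},
\qquad
\E\left[\frac{\Gamma_{2b}}{\Gamma_{2b}+X_1}\right]=\prod_i\frac{\Gamma_{2b}+\xi_i}{\Gamma_{2b}+\Gamma_{1i}}.
\]
Substitution in \eqref{eq:star} yields \eqref{eq:closed}.
\end{proof}

The same formula covers a shortage and a surplus of seats. If the second sector is removed, the product in $x_{1a}$ is empty and the single-score solution returns. With two schools, $\gamma=(1,1)$, and $q=(\frac14,\frac12)$, we have $P(z)=z^2-\frac z4-\frac14$, and the cutoffs are $(\sqrt{17}\pm1)/8$, as in the example of Azevedo and Leshno (2016).

Splitting a function according to the signs of its zeros and poles is the classical Wiener--Hopf method; for its use with mixtures of exponential distributions, see Rogers (1983). The step particular to admissions is that the function to be split is determined by the capacities and weights. Note also that \eqref{eq:star} prescribes row and column sums for a scaling of the Cauchy matrix $1/(\Gamma_{1a}+\Gamma_{2b})$. Explicit scalings of other matrices, mostly of small size, are studied by Nathanson (2019) and Rowland and Wu (2024).

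\subsection{Computing the equilibrium with many scores}
For large $k$, the sum in \eqref{eq:Phi} has exponentially many terms. Nevertheless, the market can be cleared almost as quickly as a single-score market. Count each arithmetic operation, comparison, exponential, or logarithm of real numbers as one operation. Let $\kappa$ be the ratio of the largest phase weight $\Gamma_{ta}$ to the smallest, over $a\ge1$. In a logit market, $\kappa\le\sum_c\gamma_c/\min_c\gamma_c$.

\begin{theorem}\label{thm:fast}
Given the phases of a sectored market with independent scores and $0<\varepsilon<\frac12$, a deterministic algorithm finds cutoffs $p$ with
\[
\|D(p)-D^*\|_1\le\varepsilon,\qquad p_c=0\ \text{ whenever } D^*_c<q_c,
\]
in $O\bigl(n\log^{O(1)}(n\kappa/\varepsilon)\bigr)$ operations. The implied constants are absolute. For logit markets, the bound includes the computation of the phases.
\end{theorem}

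The output is an exact equilibrium for capacities within $\varepsilon$ of $q$ in the $\ell_1$ norm: replace $q_c$ by $D_c(p)$ if $D_c^*=q_c$, and by $\max\{q_c,D_c(p)\}$ otherwise.

The proof replaces $1/W$ by a short sum of products over sectors. Low-rank approximations of this kind are used in multimarginal transport, for example by Altschuler and Boix-Adser\`a (2020). Here they also allow every optimization to take place in polylogarithmic dimension. Two known tools are needed. The first is an approximation by exponentials (Beylkin and Monz\'on 2010), whose proof I include.

\begin{lemma}\label{lem:exp}
Let $0<\delta<\frac12$ and $\Lambda\ge1$. There is an explicit function $K(v)=\sum_{j=1}^M\omega_j\exp(-s_jv)$, with $M=O(\log^2(\Lambda/\delta))$, such that $|vK(v)-1|\le\delta$ on $[\delta,\Lambda]$. The numbers $s_j$ and $\omega_j$ are positive, and they and their reciprocals are bounded by a polynomial in $\Lambda/\delta$.
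\end{lemma}

\begin{proof}
The function $\chi(w)=\exp(w-\exp w)$ has integral $1$. Its Fourier transform at frequency $f$ is a value of Euler's gamma function, of modulus $(\pi f/\sinh\pi f)^{1/2}=O(\exp(-|f|))$. By Poisson summation, for $0<h\le1$,
\[
h\sum_{j\in\mathbb Z}\chi(\log v+jh)=1+O\bigl(\exp(-2\pi/h)\bigr)
\]
uniformly in $v>0$. With $s_j=\exp(jh)$ and $\omega_j=hs_j$, the $j$th term on the left is $v\omega_j\exp(-s_jv)$. Take $h=1/(c_0\log(1/\delta))$ for a large absolute constant $c_0$, and retain the terms with $\delta/(c_0\Lambda)\le s_j\le c_0/\delta^2$. Since $z\exp(-z)\le\min\{z,1/z\}$, the omitted terms are dominated on $[\delta,\Lambda]$ by two geometric series with total at most $4\delta/c_0$.
\end{proof}

The second tool is the ellipsoid method (see Bubeck 2015, \S2.2), in the following form. Let $\Omega$ be a cube or simplex of dimension $N$, and let $0<\vartheta<\frac12$. The method queries points $z$ in the relative interior of $\Omega$. At each query it receives a vector $h$ and \emph{discards} the points $w$ with $h\cdot(w-z)\le0$. After a number of queries and operations polynomial in $N$ and $\log(1/\vartheta)$, the undiscarded part of $\Omega$ has volume less than $\vartheta^N\operatorname{vol}\Omega$. Hence every set $(1-\vartheta)w^*+\vartheta\Omega$ with $w^*\in\Omega$ contains a discarded point. In particular, if $f$ is differentiable and convex with $|f|\le R$, and we supply $h=-\nabla f(z)$, then the best query is within $2\vartheta R$ of the minimum.

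\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Multiply all weights by a constant so that $1\le\Gamma_{ta}\le\kappa$ for $a\ge1$. This changes neither the demand nor the intakes, and it gives $T\le1-u$. Put
\[
\delta=\frac\varepsilon6,\qquad \eta=\left(\frac{\delta^2}{n\kappa}\right)^2,\qquad
\lambda=T+\frac u\delta\le\frac1\delta .
\]
Define probability vectors $\rho_t$ by $\rho_{ta}=r_{ta}/\lambda$ for $a\ge1$ and $\rho_{t0}=1-T_t/\lambda$. Let $V=\delta+W$, and take $K$ from Lemma~\ref{lem:exp} with $\Lambda=2n\kappa$. For real variables $y_{ta}$, $0\le a\le m_t$, define
\[
F(y)=\log\sum_\alpha K\bigl(V(\alpha)\bigr)\prod_t\rho_{t\alpha_t}\exp(y_{t\alpha_t})-\sum_t\rho_t\cdot y_t .
\]
By Jensen's inequality, $F^*=\inf F$ is finite. Below, ``polylogarithmic'' means bounded by a fixed polynomial in $\log(n\kappa/\varepsilon)$.

\medskip\noindent
1. \emph{If $F(y)\le F^*+\eta$, and $x_t$ is the probability vector proportional to $(\rho_{ta}\exp y_{ta})_a$, then $p(x)$ has the required properties.}

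Take expectations under $x$. Let $Z=\E[K(V)]$ and $\tilde\rho_{ta}=\E[K(V);\alpha_t=a]/Z$. Then
\[
\frac{\partial F}{\partial y_{ta}}=\tilde\rho_{ta}-\rho_{ta},\qquad
\frac{\partial^2F}{\partial y_{ta}^2}=\tilde\rho_{ta}(1-\tilde\rho_{ta})\le\frac14 .
\]
The last bound holds everywhere, so a step in this coordinate can reduce $F$ by at least $2(\tilde\rho_{ta}-\rho_{ta})^2$. Therefore $|\tilde\rho_{ta}-\rho_{ta}|\le\delta^2/(n\kappa)$.

Compare $d_{ta}=\lambda\Gamma_{ta}\rho_{ta}$ with three other vectors indexed by the phases:
\[
\tilde d_{ta}=\lambda\Gamma_{ta}\tilde\rho_{ta},\qquad
d'_{ta}=\Gamma_{ta}\E[K(V);\alpha_t=a],\qquad
d''_{ta}=\Gamma_{ta}\E[1/W;\alpha_t=a].
\]
There are at most $n$ phases, so $\|\tilde d-d\|_1\le\delta$.

Next, let $S=\lambda\delta+\sum\tilde d_{ta}$. Since $\lambda\delta+\sum d_{ta}=1+\delta T$, we have $|S-1|\le2\delta$. Also, $ZS/\lambda=\E[VK(V)]$ is within $\delta$ of $1$. Because $d'=(Z/\lambda)\tilde d$,
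\[
\|d'-\tilde d\|_1\le|Z/\lambda-1|\,S\le3\delta .
\]
Finally, $W>0$ implies $V\ge1+\delta$ and hence $K(V)\le1$. Thus
\[
\|d''-d'\|_1\le\E\bigl[\,|1-WK(V)|;\ W>0\bigr]\le2\delta .
\]
Altogether $\|d''-d\|_1\le\varepsilon$. For $c\in C_t$,
\[
D_c(p(x))-D_c^*=\sum_{a\ge1}\frac{g_c(B_{ta})}{\Gamma_{ta}}\,(d''_{ta}-d_{ta}),
\]
and the coefficients of each phase sum to $1$ over $c$. This proves the bound on demand. If $D_c^*<q_c$, then $u=0$ and $\tau_c=T_t=T=\lambda$. So $x_{t0}=\rho_{t0}=0$, the school is open in every phase of its sector, and $p_c(x)=0$.

\medskip\noindent
2. \emph{Once $M$ multipliers are fixed, the sectors can be optimized separately.}

Expanding $K$ gives $F=\log\sum_j\exp f_j$, where
\[
f_j(y)=\log\omega_j-s_j\delta+\sum_tf_{jt}(y_t),\qquad
f_{jt}(y_t)=\log\sum_a\rho_{ta}\exp(y_{ta}-s_j\Gamma_{ta})-\rho_t\cdot y_t .
\]
Let $\Delta$ be the simplex of probability vectors in $\mathbb R^M$. Then
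\[
F(y)=\max_{\pi\in\Delta}L(\pi,y),\qquad L(\pi,y)=\sum_j\pi_j\bigl(f_j(y)-\log\pi_j\bigr),
\]
and $L$ is concave in $\pi$ and convex in $y$. Put $U=\kappa\max_js_j$. I claim that for any given $\pi$, we can find a point $y$ with
\begin{equation}\label{eq:oracle}
\|y\|_\infty\le U,\qquad L(\pi,y)\le F^*+\eta/4
\end{equation}
in $n$ times a polylogarithmic number of operations.

Since $\inf_yL(\pi,y)\le F^*$, it suffices to minimize each $\varphi_t=\sum_j\pi_jf_{jt}$ to within $\eta/(4k)$. Fix a sector and drop the subscript $t$. For $v\in\mathbb R^M$, define
\begin{gather*}
\psi(v)=\sum_a\rho_a\log\sum_j\pi_j\exp(v_j-s_j\Gamma_a)-\pi\cdot v,\\
y_a(v)=-\log\sum_j\pi_j\exp(v_j-s_j\Gamma_a),\qquad
v_j(y)=-\log\sum_a\rho_a\exp(y_a-s_j\Gamma_a).
\end{gather*}
Jensen's inequality gives
\[
\varphi(y(v))-\psi(v)=\sum_j\pi_j\log\sum_a\rho_a\exp\bigl(v_j+y_a(v)-s_j\Gamma_a\bigr)\le\log1=0 .
\]
Symmetrically, $\psi(v(y))\le\varphi(y)$. The entries of $v(y)$ lie in an interval of length $U$, and $\psi$ is unchanged when a constant is added to all entries. Hence the minimum of $\psi$ over $[0,U]^M$ is at most $\inf\varphi$.

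On this cube, $\psi$ is convex, $|\psi|\le2U$, and $\|y(v)\|_\infty\le U$. Minimize $\psi$ to within $\eta/(4k)$ by the ellipsoid method and return $y(v)$. There are polylogarithmically many queries, and each costs $O(Mm_t)$ operations. Since $\sum_tm_t\le n$, the claim follows.

\medskip\noindent
3. \emph{Polylogarithmically many choices of $\pi$ suffice.}

For $\|y\|_\infty\le U$, we have $|f_{jt}|\le3U$. Thus $|L|$ and $|F|$ are at most
\[
R=1+\max_j|\log\omega_j|+(3k+1)U+\log M,
\]
which is polynomial in $n\kappa/\varepsilon$. Run the ellipsoid method on $\Delta$ with $\vartheta=\eta/(8R)$. At the $i$th query $\pi^i$, compute $y^i$ satisfying \eqref{eq:oracle} and supply $h=\nabla_\pi L(\pi^i,y^i)$. The number $J$ of queries is polylogarithmic.

Let $\ell(\pi)=\min_iL(\pi,y^i)$. By concavity of $L$ in $\pi$, every discarded point has $\ell\le F^*+\eta/4$. If $\pi^*$ maximizes the concave function $\ell$, then $\ell\ge\ell(\pi^*)-2\vartheta R$ throughout $(1-\vartheta)\pi^*+\vartheta\Delta$, and this set contains a discarded point. Therefore $\ell(\pi^*)\le F^*+\eta/2$. With $w$ ranging over probability vectors in $\mathbb R^J$, convexity in $y$ and the minimax theorem give
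\[
\min_wF\Bigl(\sum_iw_iy^i\Bigr)\le\min_w\max_\pi\sum_iw_iL(\pi,y^i)=\max_\pi\ell(\pi)\le F^*+\eta/2 .
\]
A last run of the ellipsoid method solves the leftmost problem to within $\eta/2$. It makes polylogarithmically many queries, each costing $O(n(M+J))$ operations. The resulting $y$ satisfies the hypothesis of step 1, and partial sums give $p(x)$ in $O(n)$ further operations.
\end{proof}

\subsection{Scores correlated through grade bands}\label{sec:bands}
Suppose that all schools first sort students by a coarse common grade, and that each sector breaks ties with its own lottery. Formally, fix $1=\beta_0>\beta_1>\dots>\beta_N=0$. A student is in band $i$ with probability $w_i=\beta_{i-1}-\beta_i$, and given her band, her $k$ scores are independent and uniform on $(\beta_i,\beta_{i-1})$. One band gives independent scores, and ever finer bands approach a single score.

Let $T^i$ be the first time at which the sector clock has filled $\min\{1-\beta_i,Q\}$ seats. Let $d^i_{ta}$ be the part of the intake $d_{ta}$ that accrues between $T^{i-1}$ and $T^i$.

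\begin{theorem}\label{thm:bands}
A sectored market with grade bands has the unique equilibrium $p(\sum_iw_ix^i)$, where $x^i$ is the unique solution of \eqref{eq:star} with $d^i/w_i$ in place of $d$. After phases with zero intake and sectors with no remaining phase are deleted, $x^i$ is given by \eqref{eq:softmax}, and by \eqref{eq:closed} if two sectors remain.
\end{theorem}

Here $r$, $u$, $T_t$, and $T$ are recomputed from the new intakes, using $r_{ta}=d_{ta}/\Gamma_{ta}$, equation \eqref{eq:uT}, and $T=\max_tT_t$.

\begin{proof}
Fix an equilibrium, and let $\nu$ be as in the proof of Theorem~\ref{thm:order}. Let $E_i$ be the event that the student is in one of the top $i$ bands, and put $\lambda_i=\nu(E_i)$. For every $t$, this event is $\{\theta_t>\beta_i\}$, which is nested with the admission events of sector $t$. Hence $\nu(E_i\cap\{\theta_t\ge p_c\})=\min\{\lambda_i,\tau_c\}$. Taking differences and multiplying by $\Gamma_{ta}$ shows that
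\[
\E\bigl[X_t/W;\ E_i\cap\{A_t=B_{ta}\}\bigr]
\]
is the part of $d_{ta}$ that accrues before time $\lambda_i$. Summing over phases, the clock has filled $\Pr(E_i,\,W>0)$ seats at time $\min\{\lambda_i,T\}$.

If some cutoff is at most $\beta_i$, every student in $E_i$ is assigned. Otherwise every school is full and every assigned student is in $E_i$. In both cases $\Pr(E_i,\,W>0)=\min\{1-\beta_i,Q\}$. The number of filled seats increases strictly on $[0,T]$, so $\min\{\lambda_i,T\}=T^i$.

It follows that band $i$ contributes $d^i_{ta}$ to \eqref{eq:intake}. Conditional on that band, the sets $A_t$ are independent, so their distributions $x^i_t$ solve \eqref{eq:star} with intakes $d^i/w_i$. A zero intake forces $x^i_{ta}=0$. The two numbered statements in the proof of Theorem~\ref{thm:convex}, and the proof of Theorem~\ref{thm:two}, apply to any solution of \eqref{eq:star} with positive weights and intakes. They therefore determine $x^i$.
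\end{proof}

\subsection{Limits of closed-form solutions}
With one score and rational data, the equilibrium is rational. With two independent scores and at most four schools, Theorem~\ref{thm:two} expresses it by radicals. The next result shows that the polynomial $P$ cannot in general be avoided, and that solvability by radicals fails already in the smallest market with three scores.

\begin{theorem}\label{thm:limits}
Consider logit markets with independent scores and $\gamma_c=1$ for all $c$.
\begin{enumerate}
\item For two sectors of any positive sizes $n_1$ and $n_2$, there are rational capacities for which $P$ has degree $n=n_1+n_2$ and Galois group $S_n$, and its splitting field is the normal closure of the field generated by the cutoffs. If $n\ge5$, some cutoff is then not expressible by radicals.
\item For three schools in three sectors with $q=(\frac2{11},\frac3{11},\frac4{11})$, some cutoff is not expressible by radicals.
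\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $\Gamma_{ta}=n_t-a+1$ for $1\le a\le n_t$. Any positive rational intakes with sum less than $1$ arise from rational capacities, namely the partial sums of $d_{ta}/\Gamma_{ta}$ in each sector. The map $d\mapsto P$ is affine with rational coefficients. It is injective, since $P(\Gamma_{1a})$ and $P(-\Gamma_{2b})$ are fixed nonzero multiples of $d_{1a}$ and $d_{2b}$. Hence every rational polynomial in some nonempty open set of monic polynomials of degree $n$ occurs as $P$.

Rational polynomials with Galois group $S_n$ are dense among these. Indeed, prescribing the factorizations modulo three large primes forces the group to contain an $n$-cycle, an $(n-1)$-cycle, and a transposition, and rational coefficients with prescribed residues are dense. Choose such a $P$.

By \eqref{eq:closed}, the field generated by the cutoffs lies in the splitting field of $P$. By \eqref{eq:factors}, it contains the coefficients of $P_1$. The subgroup fixing its normal closure is therefore normal in $S_n$ and preserves the proper nonempty set $\{\xi_1,\dots,\xi_{n_1}\}$. Every nontrivial normal subgroup of $S_n$ is transitive, so this subgroup is trivial.

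\medskip\noindent
2. All three schools are full, and $p_1p_2p_3=u=\frac2{11}$. Students admitted to both of two schools contribute equally to their demands. Subtracting gives
\[
D_2-D_1=\tfrac12(p_1-p_2)(1+p_3),\qquad D_3-D_2=\tfrac12(p_2-p_3)(1+p_1),
\]
and both differences equal $\frac1{11}$. Put $v_c=1+1/p_c$ and $w=v_1v_3$. Dividing by $p_1p_2p_3/2$ gives $v_2v_3=w+1$ and $v_1v_2=w-1$. Thus $H=v_1v_2v_3$ satisfies
\[
H^2=w^3-w,\qquad H(v_1+v_2+v_3)=3w^2-1 .
\]
Expanding $\prod_c(v_c-1)=\frac{11}2$ and multiplying by $H$ yields $w^3+3w^2-w-1=H(3w+\frac{13}2)$. So $w$ is a root of
\begin{align*}
f(w)&=4(w^3+3w^2-w-1)^2-(w^3-w)(6w+13)^2\\
&=4w^6-12w^5-128w^4-165w^3+136w^2+177w+4 .
\end{align*}
The possible rational roots are $\pm1,\pm2,\pm4,\pm\frac12,\pm\frac14$. We have $f(\pm1)=16$, and at the other candidates $w^3-w$ is not a rational square. Hence $f$ has no rational root. Modulo $7$,
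\[
f(w)\equiv4(w+3)(w^5+w^4-w^2+2w-2).
\]
The quintic takes the values $5,1,4,4,3,2,2$ at $w=0,\dots,6$, so it has no linear factor. Its remainder on division by $w^2-aw-b$ is
\[
\bigl[b^2+(3a^2+2a)b+a^4+a^3-a+2\bigr]w+\bigl[b(a^3+2ab+a^2+b-1)-2\bigr].
\]
The first bracket vanishes modulo $7$ only at $(a,b)=(4,2),(4,5),(5,1),(5,5)$, where the second equals $3,2,4,3$. The quintic is therefore irreducible modulo $7$.

A proper factorization of $f$ over $\mathbb Q$ would thus have a linear factor, so $f$ is irreducible. By Dedekind's theorem, its Galois group contains a $5$-cycle, and so it is doubly transitive on six points. A solvable doubly transitive group has prime-power degree. Hence $w$, which is a rational function of the cutoffs, is not expressible by radicals.
\end{proof}

\subsection{A numerical example}
Kapur's four-school example has $\gamma=(2,1,3,6)$, up to scale, and $q=(0.3,0.1,0.2,0.2)$. With one score, its cutoffs are $(0.2,0.3,0.4,0.6)$. Now let schools 1 and 2 use one score, and schools 3 and 4 an independent one. The sector clock gives $u=0.2$ and the following phases.
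\begin{center}
\begin{tabular}{cccc}
\textbf{Sector}&\textbf{Open set}&\textbf{Weight}&\textbf{Intake}\\\hline
1&$\{1,2\}$&3&0.3\\
1&$\{1\}$&2&0.1\\
2&$\{3,4\}$&9&0.3\\
2&$\{3\}$&3&0.1
\end{tabular}
\end{center}
Equation \eqref{eq:P} becomes $P(z)=z^4+5.1z^3-12z^2-26.1z+32.4$, whose roots are approximately $2.322$, $1.013$, $-2.215$, and $-6.220$. Then \eqref{eq:closed} and \eqref{eq:px} give
\[
p\approx(0.392,\ 0.551,\ 0.510,\ 0.651).
\]
As a check, the mass of unassigned students is $p_1p_3\approx0.200$. The order within each sector is unchanged, but school 2 is now more selective than school 3.

\section{Discussion}
The single-score solution combines two computations that come apart when there are several scores. The first determines how many students each sector enrolls from each of its consideration sets. It is performed by the sector clock and is the same for every joint distribution of scores. The second converts these intakes into cutoffs. With one score, the intakes are themselves the gaps between cutoffs. With two independent scores, the conversion is the factorization of a polynomial, and with more it is a convex program that can be solved approximately in nearly linear time.

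\subsection{Future directions}
For general dependence, such as a common ability plus Gaussian noise, Theorem~\ref{thm:order} gives the enrollments and the order within sectors but not the cutoffs. It would be useful to know which distributions besides grade bands admit an explicit conversion. Mixed logit preferences that span several sectors also lie outside the model, because different types of student would need different weights in the measure $\nu$. Finally, Theorem~\ref{thm:fast} counts real operations and bounds the error in demand, and its nested ellipsoid methods make the power of the logarithm large. A simple iteration with a comparable guarantee would be more useful in practice.

\section{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=2pt}
\item Allman, Maxwell, Itai Ashlagi, and Afshin Nikzad. 2023. ``On Rank Dominance of Tie-Breaking Rules.'' \emph{Theoretical Economics} 18: 707--748.
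\item Altschuler, Jason M., and Enric Boix-Adser\`a. 2020. ``Polynomial-Time Algorithms for Multimarginal Optimal Transport Problems with Structure.'' arXiv:2008.03006.
\item Azevedo, Eduardo M., and Jacob D. Leshno. 2016. ``A Supply and Demand Framework for Two-Sided Matching Markets.'' \emph{Journal of Political Economy} 124: 1235--1268.
\item Beylkin, Gregory, and Lucas Monz\'on. 2010. ``Approximation by Exponential Sums Revisited.'' \emph{Applied and Computational Harmonic Analysis} 28: 131--149.
\item Bogomolnaia, Anna, and Herv\'e Moulin. 2001. ``A New Solution to the Random Assignment Problem.'' \emph{Journal of Economic Theory} 100: 295--328.
\item Bubeck, S\'ebastien. 2015. ``Convex Optimization: Algorithms and Complexity.'' \emph{Foundations and Trends in Machine Learning} 8: 231--357.
\item Castera, R\'emi, Patrick Loiseau, and Bary S. R. Pradelski. 2025. ``Correlation of Rankings in Matching Markets.'' arXiv:2512.05304.
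\item Che, Yeon-Koo, and Fuhito Kojima. 2010. ``Asymptotic Equivalence of Probabilistic Serial and Random Priority Mechanisms.'' \emph{Econometrica} 78: 1625--1672.
\item Chen, Fan, and Constantinos Daskalakis. 2026. ``Computing Fixed Points of $\ell_1$-Contractions in Polynomial Time.'' arXiv:2612.23939.
\item Idel, Martin. 2016. ``A Review of Matrix Scaling and Sinkhorn's Normal Form for Matrices and Positive Maps.'' arXiv:1609.06349.
\item Kapur, Max. 2021. ``Characterizing Nonatomic Admissions Markets.'' arXiv:2107.01340.
\item Leshno, Jacob D., and Irene Lo. 2021. ``The Cutoff Structure of Top Trading Cycles in School Choice.'' \emph{Review of Economic Studies} 88: 1582--1623.
\item Nathanson, Melvyn B. 2019. ``Matrix Scaling and Explicit Doubly Stochastic Limits.'' \emph{Linear Algebra and Its Applications} 578: 111--132.
\item ``Polynomial-Time Fixed-Point Computation in Every Fixed $\ell_p$ Norm.'' 2026. Preprint, arXiv:2612.20066.
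\item Rogers, L. C. G. 1983. ``Wiener--Hopf Factorization of Diffusions and L\'evy Processes.'' \emph{Proceedings of the London Mathematical Society} 47: 177--191.
\item Rowland, Eric, and Jason Wu. 2024. ``The Entries of the Sinkhorn Limit of an $m\times n$ Matrix.'' arXiv:2409.02789.
\item Sinkhorn, Richard. 1967. ``Diagonal Equivalence to Matrices with Prescribed Row and Column Sums.'' \emph{American Mathematical Monthly} 74: 402--405.
\end{list}

\end{document}
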